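# Every Continuous Statistic Is Incentive Compatible under a Secret Sample Size, and Every Statistic under Unbalanced Public Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**—A participant in a secure computation may submit false data, correct the announced result in private, and leave its competitors misinformed. Whether a task allows this has so far been decided one task at a time. We give two conditions on what the parties know, each of which settles the question for a whole class of tasks in a single run of the noncooperative computation model. For horizontally partitioned data of secret and unbounded size, every continuous statistic of the empirical distribution is incentive compatible against coalitions. A discontinuous statistic can fail only through an output that proves some record to be absent. For continuous functions of the mean of unrestricted real vectors, we determine exactly which finite sets of possible sizes suffice; two consecutive sizes are enough. For vertically partitioned data in which the label counts of a party are public, every statistic is incentive compatible for that party if and only if no two different sets of labels have the same total count. We also bound the damage that a lie causes by a multiple of the liar's own error. The bounds hold in expectation for functions of the mean under bounded reports and diffuse beliefs, and for all vertical statistics under such margins and exchangeable beliefs.

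**Index Terms**—Noncooperative computation, incentive compatibility, exclusivity attacks, distributed data analysis

## 1 Introduction

Secure multiparty computation lets organizations analyze their combined data without showing it to one another. It does not make them supply the data they really have. A firm that competes with its partners would like to submit something false, infer the correct result from the announced one, and be the only one to know it. Shoham and Tennenholtz [15] call a function *noncooperatively computable* when no such maneuver exists.

Kantarcioglu and Jiang [9] asked which data analysis tasks have this property, and examined a list of them. Sums, unions and intersections can be attacked. Comparisons and dot products of nonzero binary vectors cannot. The mean appears on both sides: it can be attacked when the number of records is public, and not when that number is private.

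**Example 1.1.** Several hospitals pool $N$ measurements and compute their average. One hospital adds $h$ to a measurement. If it knows $N$, it subtracts $h/N$ from the result. If $N$ is secret, it does not know what to subtract. This reasoning uses the formula for the mean, and seems to say nothing about a median or a trained neural network.

Now let a hospital know which patients smoke, and let an insurer know which of them filed a claim. They compute the share of smokers among the claimants. The hospital can exchange the labels "smoker" and "nonsmoker" and subtract the result from one. This lie is unavailable if the number of smokers is certified and is not exactly half. However, exponentially many other false columns still have the right count.

We show that in both situations the formula being computed hardly matters. What matters is which counts are known.

### 1.1 Our Contributions

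We measure a lie by the *damage* it does to the result that the honest parties receive, and by the *error* left in the liar's own corrected result.

1. **Secret sample size.** Let the honest parties' total size be secret and unbounded. For any statistic of the empirical distribution, a lie that can always be corrected misleads the others only when the announced output proves that one of the liar's records is missing (Theorem 3.1). For a continuous statistic this never happens, and the worst-case damage is at most twice the worst-case error (Theorem 3.2).

2. **The amount of secrecy.** Consider functions of the mean of unrestricted vectors in $\mathbb R^d$. An arithmetic condition on the finite set of possible sizes is necessary and sufficient to protect all continuous ones (Theorem 3.3). If the size lies between $N$ and $N+W\le 2N$, and the liar roughly keeps its own size, the largest ratio of worst-case damage to worst-case error is $\Theta(N/W)$ (Theorem 3.4).

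3. **Public margins.** For vertically partitioned data, public label counts protect every statistic against a party exactly when they have distinct subset sums (Theorem 4.2 and Corollary 4.3). Without public counts, statistics that distinguish all labels can be attacked only by renaming or splitting labels (Theorem 4.4).

4. **Parties that accept risk.** Theorems 3.5 and 4.2 give the corresponding bounds in expectation, under stated assumptions on reports and beliefs. Their constants do not depend on the statistic.

Section 2 reviews earlier work and the model. Sections 3 and 4 treat horizontal and vertical partitions. Section 5 applies the theorems to common tasks, and Section 6 concludes.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| DNCC | deterministically noncooperatively computable |
| $a$, $b$ | true and reported input of the liar ($x$, $x'$ in Section 4) |
| $y$ | input of the honest parties |
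| $g$ | the liar's correction of the announced output |
| $D$, $E$ | worst-case damage and worst-case error |

## 2 Related Work and Background

### 2.1 Incentives in Distributed Data Analysis

Shoham and Tennenholtz [15] characterized the Boolean functions that are noncooperatively computable. Other motives were added in [13] and coalitions in [1]. The closest work to ours is [9]. Its Example 3.2 protects the mean by adding, to the honest data, records whose average is the announced output. Our Theorems 3.1 and 3.2 replace those records by copies of whole datasets, so that no formula is needed.

Gafni and Tennenholtz [6] study long-term sharing. They show that linear regression and $k$-center resist attacks under a periodic protocol but not under a continuous one. They also show that two submissions defeat the mean even when its size is secret. Our restriction to a single run is therefore necessary.

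Another line of work changes the mechanism. It uses payments [5], [10], degrades the answers sent to suspicious parties [3], [5], or allocates information among competitors [2], [4]. We announce the exact result to everyone and use no payments.

Checking inputs against known constraints was proposed by Han and Ng [7]. Requiring reports to match known frequencies is the idea behind the linking mechanisms of Jackson and Sonnenschein [8]. Relabeling is a familiar obstacle in peer prediction [14]. The way we play dilations against translations resembles Mautner's lemma [12]. To our knowledge, no earlier result proves noncooperative computability for all continuous statistics, or for all statistics of a vertically partitioned table.

### 2.2 Noncooperative Computation

As in [9], [15], a trusted party collects the inputs once and announces the value of a function $f$. The honest parties accept this value. A coalition with true input $a$ faces honest parties with joint input $y$. Outputs lie in a metric space with metric $\rho$. When no metric is given, we use the discrete one.

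**Definition 2.1.** *A lie consists of a report $b$ and a map $g$ from outputs to outputs, both of which may depend on $a$. Its damage and error at $y$ are*

$$\operatorname{dam}(y)=\rho\big(f(a,y),f(b,y)\big),\qquad \operatorname{err}(y)=\rho\big(f(a,y),g(f(b,y))\big).$$

*Let $D$ and $E$ be their suprema over all admissible $y$. The lie* succeeds *if $E=0$ and is* harmless *if $D=0$. The function is* DNCC *if, for every $a$, every successful lie is harmless.*

This is the definition of [9], [15], stated for one true input at a time. It describes a party that will not give up any correctness to gain exclusivity.

We also consider a party that has a belief about $y$ and maximizes the expectation of $\lambda\operatorname{dam}(y)-\operatorname{err}(y)$, where $\lambda>0$ is its taste for exclusivity. Honesty pays $0$. Hence, if $\mathbb E\operatorname{dam}\le K\,\mathbb E\operatorname{err}$ for every available lie, honesty is a best response whenever $\lambda\le 1/K$. Averaging extends this conclusion to randomized lies.

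## 3 Horizontally Partitioned Data with a Secret Sample Size

A *dataset* is a finite multiset of records from an arbitrary set. We write $u+v$ for pooling, $tu$ for $t$ copies of $u$, and $|u|$ for the number of records. A *statistic* is a function $f$ of the pooled dataset that depends only on its empirical distribution, so that $f(tu)=f(u)$ for all integers $t\ge1$.

Since only the pool matters, $a$ and $b$ may be the pooled true and reported data of any coalition that leaves one party honest. The sample size is *secret and unbounded* if, for some $M\ge1$, every dataset $y$ with $|y|\ge M$ is admissible and no other is.

**Theorem 3.1.** *Let $f$ be any statistic, and let the sample size be secret and unbounded. Let $O_a=\{f(a+y):|y|\ge M\}$ be the set of outputs compatible with the true input. If a lie succeeds, then $g(r)=r$ for every $r\in O_a$.*

*Consequently, if $\operatorname{dam}(y)>0$, then every dataset with output $f(b+y)$ lacks some record of $a$. In particular, $f$ is DNCC if $O_a$ is the whole range of $f$ for every $a$.*

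The theorem needs no regularity. It says that a liar can never exchange one plausible output for another. The remaining attack does occur: a party holding the record $5$ can hide it from the maximum and correct the output $r$ to $\max(r,5)$. The attack on set union in [9] has the same form.

**Proof.** Let $r=f(a+y)$, so that $g(f(b+y))=r$. Apply success to the admissible dataset $b+2y$. The submitted pool is then $2(b+y)$, and so

$$f(a+b+2y)=g\big(f(2(b+y))\big)=r.$$

Next apply success to $a+2y$. The submitted pool is now $a+b+2y$, and so

$$g(r)=f(2(a+y))=r.$$

Thus, if $f(b+y)\in O_a$, then $f(a+y)=g(f(b+y))=f(b+y)$.

Finally, suppose that $u$ contains every record of $a$ at least once. Then $tu-a$ is admissible for large $t$, and hence $f(u)\in O_a$. □

Call a statistic *continuous* if $f(tu+v)\to f(u)$ as $t\to\infty$, for all datasets $v$ and all nonempty $u$. This only asks that a vanishing contamination have a vanishing effect. It is weaker than continuity in total variation.

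**Theorem 3.2.** *Let $f$ be a continuous statistic, and let the sample size be secret and unbounded. Every lie satisfies $D\le 2E$. In particular, $f$ is DNCC against every coalition. The constant $2$ is optimal.*

**Proof.** Fix $y$, and put $u=b+y$ and $y_t=y+tu$. Then $f(b+y_t)=f(u)$ for every $t$, while

$$f(a+y_t)=f(tu+a+y)\to f(u).$$

Letting $t\to\infty$ in $\operatorname{err}(y_t)\le E$ gives $\rho(f(u),g(f(u)))\le E$. The triangle inequality now yields $\operatorname{dam}(y)\le 2E$.

For optimality, take the mean of real numbers, and lower one record by $h>0$. With $N=|a|+M$, the true mean exceeds the announced one by an amount in $(0,h/N]$. So $D=h/N$, and the correction that adds $h/(2N)$ has $E=h/(2N)$. □

### 3.1 How Much Secrecy Is Needed

The preceding proofs use honest datasets much larger than the actual one. We now show that far less uncertainty is enough for functions of a mean.

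For the rest of Section 3, records are arbitrary vectors in $\mathbb R^d$, and $f(u)=F(\text{mean of }u)$. The admissible $y$ are those whose size lies in a set $S$ of positive integers. Put

$$\alpha=|a|\ge1,\qquad \beta=|b|,\qquad c=\alpha-\beta,\qquad h=\sum_{z\in a}z-\sum_{z\in b}z.$$

If the submitted pool has size $\nu\in\beta+S$ and mean $\theta$, then the true pool has mean

$$A_\nu(\theta)=\frac{\nu\theta+h}{\nu+c}.$$

Every $\theta\in\mathbb R^d$ occurs for every such $\nu$. If $c=0$, the map $A_\nu$ is the translation by $h/\nu$. Otherwise it is the dilation about $h/c$ with ratio $\nu/(\nu+c)>0$. In both cases the maps $A_\nu$ commute.

**Theorem 3.3.** *Fix $\alpha$ and a finite nonempty set $S$. The following are equivalent.*

1. *For every continuous $F$, every successful lie of a coalition holding $\alpha$ records is harmless.*
2. *There is no prime $p$ such that all numbers in $\alpha+S$, written in base $p$, have the same last nonzero digit in the same position.*

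*In particular, if $S$ contains two consecutive integers, then every continuous function of the mean is DNCC.*

Thus one secret bit about the sample size can protect every continuous $F$. It matters which bit is secret. Possible totals $\nu$ and $\nu+w$ suffice exactly when $w$ divides $\nu$.

**Proof.** Let $\Lambda$ be the least common multiple of the numbers in $\alpha+S$, and put $m_\nu=\Lambda/\nu$ for $\nu\in\alpha+S$. The $m_\nu$ have no common factor. Let $\kappa$ be the greatest common divisor of their differences, with $\kappa=0$ if $|S|=1$.

A prime $p$ divides $\kappa$ exactly when all $m_\nu$ have the same residue modulo $p$, and this residue is then nonzero. Equivalently, all $\nu$ contain $p$ to the same power $p^e$, and all $\nu/p^e$ are congruent modulo $p$. So condition 2 says that $\kappa=1$.

Suppose that $\kappa=1$, which implies $|S|\ge2$, and let a lie succeed. Then $F\circ A_\nu=g\circ F$ for all $\nu\in\beta+S$. Hence $F$ is invariant under every map $A_\nu A_{\nu'}^{-1}$.

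**Case 1:** $c=0$. The function $F$ has all the periods $(m_\nu-m_{\nu'})h/\Lambda$. It therefore has the period $h/\Lambda$, and so also each period $h/\nu$. The lie is harmless.

**Case 2:** $c\ne0$. For $\nu\neq\nu'$, the map $A_\nu A_{\nu'}^{-1}$ is a dilation about $h/c$ whose ratio is not $1$. Iterating it or its inverse carries every point toward $h/c$. By continuity $F$ is constant, and the lie is harmless.

Conversely, suppose that a prime $p$ divides $\kappa$. Take $F(\theta)=\exp(2\pi i\Lambda\theta_1/p)$, and choose a report with $c=0$ and $h=(1,0,\dots,0)$. Then

$$F(A_\nu\theta)=\exp(2\pi i\,m_\nu/p)\,F(\theta).$$

The factor is the same for all $\nu$ and is not $1$. Multiplying by it gives a successful lie that is not harmless.

Two consecutive integers satisfy condition 2, since a prime either divides exactly one of them or leaves them different nonzero residues. □

A narrow range of sizes rules out exact correction, but it allows a good approximate correction. The next theorem gives the rate, with no regularity assumption on $F$.

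**Theorem 3.4.** *Let $S=\{M,\dots,M+W\}$ and $N=\beta+M$, where $1\le W\le N$. For every $F$, every metric, and every lie with $|c|\le W^2/(64N)$,*

$$D\le 18\,\frac NW\,E.$$

*For the mean itself, there is a lie with $c=0$ and $D\ge 2(N/W)E>0$.*

**Proof.** For an affine bijection $A$, define its length by

$$\ell(A)=\sup_\theta\rho\big(F(A\theta),F(\theta)\big).$$

Then $\ell(AB)\le\ell(A)+\ell(B)$ and $D=\max_\nu\ell(A_\nu)$. Both $F(A_\nu\theta)$ and $F(A_{\nu'}\theta)$ lie within $E$ of $g(F(\theta))$. Therefore

$$\ell(A_\nu A_{\nu'}^{-1})\le 2E\qquad(N\le\nu,\nu'\le N+W).\tag{1}$$

Suppose that positive integers $j$ and $w$ are chosen so that all indices in the following identity lie in $[N,N+W]$:

$$\prod_{i=0}^{j-1}A_{jw+ic}=\prod_{i=0}^{j}A_{(j+1)w+ic}.\tag{2}$$

The identity is true. If $c=0$, both sides translate by $h/w$. If $c\ne0$, the ratios on both sides telescope to $w/(w+c)$.

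By (2) and commutativity, $A_{(j+1)w+jc}$ is a product of $j$ maps of the form in (1). Any other $A_\nu$ needs one more such factor. Hence $D\le2(j+1)E$. It remains to choose $j$ and $w$.

**Case 1:** $c=0$. Take $w=\lceil W/2\rceil$ and $j=\lceil N/w\rceil$. Then $jw\ge N$ and $(j+1)w\le N+2w-1\le N+W$. Also $j\le 3N/W$.

**Case 2:** $c\ne0$. The bound on $|c|$ forces $W\ge64$. Take $w=\lfloor W/4\rfloor\ge W/5$ and $j=\lceil (N+W/4)/w\rceil\le 8N/W$. Both $jw$ and $(j+1)w$ lie in $[N+W/4,\,N+3W/4]$, and $j|c|\le W/8$.

In both cases the indices lie in the required range, and $2(j+1)\le18N/W$.

For the mean, take $c=0$ and $h\neq 0$, and correct by the midpoint of $h/N$ and $h/(N+W)$. Then $D=\|h\|/N$ and $E=\|h\|W/(2N(N+W))$. □

### 3.2 Parties That Accept Risk

Worst-case error says little about a party that is content to be right most of the time. We now give the party a belief about the size $C$ and the mean $\mu$ of the honest data. We assume that $F$ and $g$ are measurable, and that the output space is separable with $\rho\le1$.

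Let the true and reported datasets have at most $m\le M$ records each, all of norm at most $R$. Put $\varepsilon=m/M$. The belief is *$(\eta,L,\delta)$-diffuse* if the following hold.

- We have $C\ge M$, and $\Pr(C=j)\ge\eta/M$ for each integer $j\in[M,7M]$.
- For every possible size $j$, every integer $j'\in[M,7M]$, every $s\in[e^{-\varepsilon},e^{\varepsilon}]$, every $\|\tau\|\le3\varepsilon R$ and every Borel set $U$,

$$\Pr(s\mu+\tau\in U\mid C=j)\le L\Pr(\mu\in U\mid C=j')+\delta.\tag{3}$$

In words, the party knows the honest size only to within a constant factor. It also does not know the honest mean on the small scale at which its own data can move the pool.

**Theorem 3.5.** *Under an $(\eta,L,\delta)$-diffuse belief, for every $F$ and every lie within these bounds,*

$$\mathbb E\operatorname{dam}\le(1+3L/\eta)\,\mathbb E\operatorname{err}+3\delta.$$

**Proof.** Identify a dataset with the pair (sum, size). Let $\theta$ be the mean of $b+y$. Draw $t$ uniformly from $\{2M+1,\dots,3M\}$, independently of $y$. Put $Q=2t+\alpha-\beta$ and $v=(Q\theta,Q)$, and define

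$$y_1=v-b,\qquad y_2=v-a,\qquad y_3=(v-a-b)/2.$$

Their sizes are $2t+\alpha-2\beta$, $2t-\beta$ and $t-\beta$. All three are integers in $[M,7M]$.

Since $f$ depends only on the mean, we have

$$f(b+y)=f(b+y_1)=f(a+y_2),$$

$$f(a+y_1)=f(a+y_3),\qquad f(b+y_3)=f(b+y_2).$$

Consider the chain of outputs

$$f(a+y),\quad g(f(b+y)),\quad f(a+y_1),\quad g(f(b+y_3)),\quad f(b+y).$$

By these equalities, its consecutive distances are the errors at $y$, $y_1$, $y_3$ and $y_2$. Therefore

$$\operatorname{dam}(y)\le\operatorname{err}(y)+\operatorname{err}(y_1)+\operatorname{err}(y_2)+\operatorname{err}(y_3).\tag{4}$$

The mean of $y_i$ is $(Q\theta-V)/(Q-k)$, where $(V,k)$ is $b$, $a$ or $a+b$, respectively. Here $k\le2m$, $\|V\|\le2mR$ and $Q-k\ge2M$.

Write $b=(B,\beta)$, so that $\theta=(C\mu+B)/(C+\beta)$. Given $C$ and $t$, the mean of $y_i$ is then $s\mu+\tau$, where

$$s=\frac{Q}{Q-k}\cdot\frac{C}{C+\beta}\in[e^{-\varepsilon},e^{\varepsilon}],\qquad \|\tau\|\le(1+\varepsilon)\varepsilon R+\varepsilon R\le3\varepsilon R.$$

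Apply (3) to the superlevel sets of the error, which takes values in $[0,1]$. The size of $y_i$ is an injective function of $t$, so

$$\mathbb E\operatorname{err}(y_i)\le\delta+\frac LM\sum_{j=M}^{7M}\mathbb E[\operatorname{err}\mid C=j]\le\delta+\frac L\eta\,\mathbb E\operatorname{err}.$$

Taking expectations in (4) completes the proof. □

**Example 3.1.** Let $C$ be uniform on $\{M,\dots,7M\}$, so that $\eta=1/7$ is valid. Let $\mu$ be independent of $C$, with density proportional to $(1+\|\mu\|/R)^{-d-1}$. We have

$$1+\|s\mu+\tau\|/R\le e^{3\varepsilon}(1+\|\mu\|/R),$$

and the Jacobian contributes at most $e^{d\varepsilon}$. So (3) holds with $\delta=0$ and $L=e^{(4d+3)\varepsilon}$.

If $M\ge7dm$, then $L\le e$. Honesty is then a best response among the bounded reports, for every $F$ and every $\lambda\le1/59$.

Some bound on the reports is necessary, even for the function treated in [9].

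**Proposition 3.6.** *Consider the mean of real numbers with unbounded reports. For every belief and every $\xi>0$, some lie always changes the announced result, yet recovers the true result exactly with probability at least $1-\xi$.*

**Proof.** Let $Y$ be the honest sum. Choose $C_0$ and $Y_0$ so that $C\le C_0$ and $|Y|\le Y_0$ hold with probability at least $1-\xi$. Report $\alpha$ records whose sum $B$ differs from the true sum and exceeds $(2\alpha+2C_0+1)Y_0$.

The intervals $[B-Y_0,\,B+Y_0]/(\alpha+j)$, for $1\le j\le C_0$, are pairwise disjoint. On the chosen event, the announced mean therefore reveals $C$, and then $Y$. □

## 4 Vertically Partitioned Data with Public Margins

Now the parties describe the same $N$ entities, so $N$ is known. One party holds a column $x$ of labels. The others jointly hold a column $y\in\mathcal B^N$, where $\mathcal B$ is finite and $|\mathcal B|\ge2$.

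A permutation $\sigma$ of the rows acts by $(\sigma x)_{\sigma(r)}=x_r$. A *statistic* is any function that ignores the order of the rows:

$$f(\sigma x,\sigma y)=f(x,y).$$

We consider lies $(x',g)$ by this one party.

For a nonnegative function of $y$, let $\|\cdot\|$ denote either its maximum or its expectation under an *exchangeable* belief, meaning one that is invariant under row permutations. All arguments apply to both choices. Put

$$\ell(\sigma)=\big\|\rho\big(f(x,\cdot),f(\sigma x,\cdot)\big)\big\|.$$

If $x'=\pi x$, then $\|\operatorname{dam}\|=\ell(\pi)$. Let $H$ and $H'$ be the groups of row permutations that fix $x$ and $x'$, respectively.

**Lemma 4.1.** *We have $\ell(\sigma\tau)\le\ell(\sigma)+\ell(\tau)$ for all permutations $\sigma,\tau$. Moreover, $\ell=0$ on $H$, and $\ell\le2\|\operatorname{err}\|$ on $H'$.*

**Proof.** The distance $\|\rho(f(z,\cdot),f(z',\cdot))\|$ between two columns is unchanged when the same permutation is applied to both. This and the triangle inequality give the first claim. The second is immediate.

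For $\sigma\in H'$, we have $f(x',\sigma^{-1}y)=f(x',y)$. So the liar gives the same answer at $y$ and at $\sigma^{-1}y$. Since $f(\sigma x,y)=f(x,\sigma^{-1}y)$, it follows that

$$\rho\big(f(x,y),f(\sigma x,y)\big)\le\operatorname{err}(y)+\operatorname{err}(\sigma^{-1}y).$$

Now apply $\|\cdot\|$. □

The *margins* of $x$ are the counts $N_1,\dots,N_q\ge1$ of its labels $1,\dots,q$. They are *public* if they are certified in advance, so that the party's possible inputs and reports are the columns with these counts. Define their *gap* by

$$\gamma=\frac1N\min_{I\ne J}\Big|\sum_{i\in I}N_i-\sum_{j\in J}N_j\Big|,$$

where $I$ and $J$ range over all subsets of labels. The margins are *unbalanced* if $\gamma>0$.

For two labels this just means $N_1\ne N_2$. In general it requires $N\ge2^q-1$, so the next theorem concerns parties with few categories.

**Theorem 4.2.** *Let the margins be public and unbalanced. For every statistic, every metric and every lie,*

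$$\|\operatorname{dam}\|\le\frac{8q^6}{\gamma}\,\|\operatorname{err}\|.$$

The proof writes the lie as a product of permutations from $H$ and $H'$. The number of factors from $H'$ depends only on $q$ and $\gamma$.

**Proof.** Write $e=\|\operatorname{err}\|$. Let $X_i$ and $X_i'$ be the sets of rows with label $i$ in $x$ and in $x'$. Put $t_{ij}=|X_i\cap X'_j|$.

For $i\ne j$, an *$(i,j,s)$-swap* is a product of $s$ disjoint transpositions, each exchanging a row of $X_i$ with a row of $X_j$. Any two $(i,j,s)$-swaps are conjugate under $H$. By Lemma 4.1 they have the same length, which we call $\ell_{ij}(s)$. This quantity is subadditive in $s$.

**Step 1: The overlap graph.** Let $s_0=\lceil\gamma N/q^2\rceil$, and fix $1\le s\le s_0$. Form a bipartite graph with one copy of the labels on each side. Join left vertex $i$ to right vertex $j$ when $t_{ij}\ge s$.

Consider a connected component with left labels $I$ and right labels $J$. Both columns have the same margins, so

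$$\Big|\sum_{i\in I}N_i-\sum_{j\in J}N_j\Big|=\Big|\sum_{i\in I,\,j\notin J}t_{ij}-\sum_{i\notin I,\,j\in J}t_{ij}\Big|\le q^2(s-1)<\gamma N.$$

Hence $I=J$. In particular, if $t_{ij}\ge s$, then the left vertices $i$ and $j$ lie in the same component.

**Step 2: The length of a swap.** Let $i\ne j$ and $1\le s\le\min(t_{ij},s_0)$. By Step 1, there are distinct labels $i=v_0,\dots,v_p=j$, with $p<q$, such that consecutive ones have a common right neighbor.

If $k$ is a common neighbor of $v$ and $v'$, then $X'_k$ contains at least $s$ rows of $X_v$ and at least $s$ rows of $X_{v'}$. Swapping these rows fixes $x'$. So $\ell_{vv'}(s)\le2e$ by Lemma 4.1.

Choose an ordered set of $s$ rows in each of $X_{v_0},\dots,X_{v_p}$. The swap of the first and last sets is a product of $2p-1$ swaps of consecutive sets. Therefore $\ell_{ij}(s)\le4qe$.

An arbitrary $s\le t_{ij}$ splits into at most $\lceil N/s_0\rceil\le2q^2/\gamma$ parts of size at most $s_0$. Subadditivity gives

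$$\ell_{ij}(s)\le\frac{8q^3}{\gamma}\,e\qquad(1\le s\le t_{ij}).\tag{5}$$

**Step 3: Decomposing the lie.** Row $i$ and column $i$ of the matrix $(t_{ij})$ both sum to $N_i$. Its off-diagonal entries thus form a circulation on the labels. Decompose it into at most $q^2$ simple directed cycles with positive integer weights.

For a cycle $i_1\to\dots\to i_p\to i_1$ of weight $s$, choose sets $U_k\subseteq X_{i_k}\cap X'_{i_{k+1}}$ of size $s$, reading indices modulo $p$. Over all cycles, these sets can be chosen to partition the rows where $x$ and $x'$ differ.

Let $\pi$ carry $U_{k+1}$ onto $U_k$ along every cycle, respecting fixed orderings of the sets, and let it fix all other rows. Then $\pi x=x'$. Each cycle contributes $p-1<q$ swaps of consecutive sets, and each such swap satisfies (5). Hence

$$\|\operatorname{dam}\|=\ell(\pi)\le q^2\cdot q\cdot\frac{8q^3}{\gamma}\,e.\qquad\square$$

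**Corollary 4.3.** *With public margins, every statistic is DNCC for the party if and only if its margins are unbalanced. For two labels, the order $1/\gamma$ in the worst-case bound of Theorem 4.2 is optimal.*

**Proof.** Sufficiency follows from Theorem 4.2 with the maximum norm.

If $\gamma=0$, there are disjoint nonempty label sets $I$ and $J$ with the same total count. Encode the elements of $\mathcal B$ by $\pm1$, using both values, and put

$$f(x,y)=\sum_{r:\,x_r\in I}y_r-\sum_{r:\,x_r\in J}y_r.$$

Exchanging the rows labeled in $I$ with those labeled in $J$ preserves the margins and negates $f$. This lie succeeds and is not harmless.

For the last claim, take $N_1=w$ and $N_2=w+\Gamma$ with $1\le\Gamma\le w$, so that $\gamma=\Gamma/N$. Use the same $f$ with $I=\{1\}$ and $J=\{2\}$. Exchange all rows labeled $1$ with $w$ rows labeled $2$, and correct by negation. Then $D=4w$ and $E=2\Gamma$, so $D/E=1/\gamma-1$. □

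Theorem 4.2 also yields an exact equilibrium. Suppose that every party has unbalanced public margins, and that the columns are independent and uniformly arranged. Every party's belief is then exchangeable. So honesty is a Bayes–Nash equilibrium, for every statistic and against all reports, provided that each party's $\lambda$ is at most its own value of $\gamma/(8q^6)$.

An exchangeable belief expects no association between $x$ and $y$. If a belief is within a pointwise factor $L$ of an exchangeable one, the bound holds with an extra factor $L^2$. For other beliefs we claim only the worst-case bound.

We finally drop all assumptions on the margins. Say that $f$ *separates the labels of $x$* if, for any two rows with different labels, exchanging their entries in $y$ changes $f(x,y)$ for some $y$.

**Theorem 4.4.** *Suppose that $f$ separates the labels of $x$, and that a lie succeeds. Then there is a map $\varphi$ on labels with $x_r=\varphi(x'_r)$ for every row $r$. If $x$ uses every available label, then $\varphi$ is a permutation. If the margins are public and pairwise distinct, then $x'=x$.*

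**Proof.** The transposition of two rows with the same reported label lies in $H'$. By Lemma 4.1 with the maximum norm, it has length $0$. Exchanging these entries of $y$ therefore never changes $f(x,y)$, and the two rows must have the same true label. This defines $\varphi$.

If $x$ uses every label, then $\varphi$ maps a subset of the labels onto all of them, so it is a permutation. With public margins it preserves the counts, and it is the identity when these are pairwise distinct. □

## 5 Analyzing Common Data Analysis Tasks

In Sections 5.1–5.3, the data are horizontally partitioned, and the sample size is secret and unbounded.

### 5.1 Moments and Regularized Learning

Every continuous function of finitely many averages is a continuous statistic. Theorem 3.2 thus covers the mean and the covariance matrix, which recovers the results of [9], as well as the spectrum of the covariance matrix.

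It also covers the minimizer of an average of finite convex losses on $\mathbb R^p$ plus a fixed strongly convex penalty. Indeed, contamination of weight $w$ leaves a subgradient of norm $O(w)$ at the old minimizer. By strong convexity, the minimizer moves by $O(w)$. Ridge regression, regularized logistic regression and support vector machines are therefore DNCC in this form.

### 5.2 Algorithms That Sample Their Data

Consider any randomized algorithm that draws a fixed number $T$ of records with replacement. An example is stochastic gradient descent on an arbitrary neural network. Let $f(u)$ be the *distribution* of its output, and let $\rho$ be total variation distance. Then $f$ is a statistic, and it is continuous because

$$\rho\big(f(tu+v),f(u)\big)\le\frac{T|v|}{t|u|+|v|}.$$

A randomized repair of the announced model induces a map $g$ on distributions, so Theorem 3.2 applies. Fix a false report. If the repaired model is within distance $E$ of the honestly trained model for every $y$, then the unrepaired model is within distance $2E$ for every $y$.

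### 5.3 Quantiles and Frequent Item Sets

These statistics are discontinuous, so we use Theorem 3.1. A quantile of order strictly between $0$ and $1$ can be moved to any value $r$ by adding enough copies of $r$ to $a$. Hence $O_a$ is the whole range.

Now let $f(u)$ be the list of all item sets with support at least $\sigma$, where $0<\sigma<1$. Add to $a$ a number $j\ge\sigma|a|/(1-\sigma)$ of transactions containing every item, together with $t$ copies of $u$. Every set that is frequent in $u$ stays frequent. For large $t$, every other set stays infrequent. Thus $f(u)\in O_a$, and the entire list is DNCC.

### 5.4 Naive Bayes on Vertically Partitioned Data

Section 4.5.2 of [9] concludes that naive Bayes is DNCC on vertically partitioned data because the underlying dot products are. This conclusion needs an extra assumption. As in Example 1.1, the holder of a binary attribute can report its complement and subtract each conditional probability from one.

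Our results supply such an assumption. The table of conditional probabilities of one attribute given the class separates the labels of that attribute. By Theorem 4.4, the table is DNCC for the attribute's holder when the attribute's counts are public and pairwise distinct.

## 6 Conclusion and Future Work

In the settings of Table 2, incentive compatibility follows from what is known about the counts, with little or no assumption on the task. The two partitions call for opposite policies. With horizontally partitioned data the sample size should be hidden, and with vertically partitioned data the margins should be certified.

**TABLE 2. Summary of the Guarantees**

| Partition | What is known | Tasks | Guarantee |
|---|---|---|---|
| Horizontal | lower bound on the size | all statistics | a successful lie harms only through outputs that prove a record absent |
| Horizontal | lower bound on the size | continuous statistics | DNCC; $D\le2E$ |
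| Horizontal | size is $N$ or $N+1$ | continuous functions of a mean in $\mathbb R^d$ | DNCC |
| Horizontal | size in $[N,N+W]$, $1\le W\le N$ | all functions of a mean in $\mathbb R^d$ | $D\le18(N/W)E$ if $\lvert c\rvert\le W^2/(64N)$ |
| Vertical | unbalanced margins | all statistics | DNCC for that party; $D\le8q^6E/\gamma$ |
| Vertical | no margins | statistics that separate labels | successful lies only rename or split labels |

Several questions remain. We have assumed a trusted party, and a protocol that replaces it in Section 3 must itself hide input sizes, which is a nontrivial requirement [11]. We have not classified the statistics that remain safe when the sample size is public. Our bounds in expectation do not cover general statistics of horizontally partitioned data, or beliefs that expect strong association between columns. Finally, we have not optimized the dependence on $q$ in Theorem 4.2.
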